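\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\U}{\mathsf{U}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\hmu}{\widehat{\boldsymbol{\mu}}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Short Proof of the Query Bounds for Fuzzy Clustering}
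\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huleihel, Mazumdar and Pal showed that a fuzzy clustering of $n$ items into $k$ clusters can be approximated in polynomial time from $O(\mathsf{poly}(k)\log n)$ oracle queries, for fixed accuracy and balance parameters. They give separate analyses of a two-phase algorithm, a sequential algorithm, and an algorithm for two clusters. We derive all three guarantees from one sampling lemma, in a few lines each, and prove the lemma from scratch. The bounds also improve: for instance, the dependence on the accuracy drops from $\epsilon^{-4}$ to $\epsilon^{-2}$. One of the original statements needs a correction. We prove the sequential guarantee as stated for every fuzzifier $\alpha\ge4/3$, show that it is false for every $1\le\alpha<4/3$, and give a version that holds for all $\alpha\ge1$.
\end{abstract}

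\section{Introduction}

In $k$-means clustering each item belongs to one cluster. Fuzzy $k$-means~\cite{Bezdek} lets an item divide its membership among several, which suits data whose groups overlap. Ashtiani, Kushagra and Ben-David~\cite{AKB} showed that a few questions to a domain expert are enough to recover a well-separated hard clustering efficiently. Huleihel, Mazumdar and Pal~\cite{HMP} proved a counterpart for fuzzy clustering.

Their algorithms estimate the centers from random samples and then find the memberships by binary search. Nearly all of the analysis concerns the first task, and it is long, especially for the sequential algorithm. The purpose of this paper is to give a short analysis.

\subsection{Membership vs.\ Similarity Queries}
A membership query returns the weight of one item in one cluster. A similarity query returns the overlap of two or three items. The main results of~\cite{HMP}, Theorems 1--3 of the arXiv version, count membership queries, and so do ours. That paper also simulates membership queries by similarity queries under further assumptions. The simulation does not depend on the clustering algorithm, and we do not revisit it.

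\subsection{Our Contributions and Techniques}
Every center estimate in~\cite{HMP} has the same form: split the items into bins, draw equally many items from each bin, and take a weighted average. We show that its accuracy is governed by one ratio $\B/\W$. Here $\W$ is the total weight of the heaviest cluster under consideration, and $\B$ is the largest product of an item's weight and the size of its bin. About $\epsilon^{-2}\B/\W$ draws per bin suffice (Lemma~\ref{lem:center}). Each theorem then amounts to a deterministic bound on this ratio.

Two choices account for the saving. First, we apply concentration to the whole sample at once, treating the numerator and denominator of the estimator as a single vector. This removes all bin-by-bin error estimates. Second, we show that a heavy cluster exists by applying Jensen's inequality to the true weights. In~\cite{HMP} this is done for the sampled weights, through H\"older's inequality in each bin, a power-mean inequality across bins, and a further concentration argument. For two clusters we also replace an adaptive binning subroutine by consecutive blocks of sizes $1,2,4,\dots$.

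The table lists the queries spent on the centers, up to constants and the logarithmic confidence factor. The data have radius $\R$, the fuzzifier is $\alpha$, the smallest cluster has relative size $\beta$, and $\eta_1$ is a bin width. The last row treats $\alpha$ as a constant.
\begin{center}
\begin{tabular}{lll}
\toprule
 & Stated in~\cite{HMP} & This paper\\
\midrule
Two-phase & $(\R/\epsilon)^4k^{4\alpha+1}\beta^{-4\alpha}$ & $(\R/\epsilon)^2k^{\alpha+1}\beta^{-\alpha}$\\
Sequential & $(\R/\epsilon)^4k^{4\alpha+1}\beta^{4-4\alpha}/\eta_1$ & $(\R/\epsilon)^2k^{\alpha+2}\beta^{-\alpha}(k+\beta/\eta_1)$\\
Two clusters & $(\R/\epsilon)^4\log n+\log^2n$ & $(\R/\epsilon)^2\log n$\\
\bottomrule
\end{tabular}
\end{center}
In the first and last rows our bound implies the earlier one for all parameters. In the middle row it does so for every $\alpha\ge4/3$, including the customary $\alpha=2$. For $1\le\alpha<4/3$ we need the extra hypothesis $\eta_1\le\beta^{4-3\alpha}$. Some extra hypothesis is unavoidable, because the original statement is false for each such $\alpha$ (Proposition~\ref{prop:false}).

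\subsection{Related Work}
The closest work is~\cite{HMP}, and we know of no other proof of its theorems. We take from it the model, the estimators, the two-phase and sequential algorithms, and the recovery of memberships from centers. The elementary estimates \eqref{eq:jensen} and \eqref{eq:mass} also have counterparts there. Handling the largest cluster first and then searching by distance goes back to~\cite{AKB}, and estimating a centroid from a small sample to~\cite{IKI}. For later work on hard clustering with queries see~\cite{CPM,BCLP}, and for fuzzy $k$-means without queries see~\cite{BBB}.

Our tools are standard. Lemma~\ref{lem:chernoff} is a form of the vector Bernstein inequality~\cite{PS}, and its proof is the hyperbolic cosine argument of Pinelis~\cite[Theorem 3.2]{Pinelis}. Lemma~\ref{lem:center} is a stratified, vector-valued relative of known bounds for self-normalized importance sampling~\cite{APSS,CSTMO,BS}. Geometrically growing blocks for a monotone sequence appear in Cauchy's condensation test and in the work of Birg\'e~\cite{Birge} and Har-Peled~\cite{HarPeled}. Our contribution is the reduction of all three theorems to one lemma, the resulting bounds, and the counterexample. No proof below relies on a cited result.

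\subsection{Organization}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:results} states the algorithms and theorems, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:conc} lists open questions. The counterexample is in Appendix~\ref{app:false}.

\section{Model Formulation and Background}\label{sec:model}

\subsection{The Target Clustering}
Let $n,k\ge2$ and $\alpha\ge1$. The data set $\X$ consists of distinct points $\bx_1,\dots,\bx_n\in\mathbb{R}^d$ of Euclidean norm at most $\R$. A fuzzy clustering $\mathcal P=(\bmu,\U)$ has centers $\bmu_1,\dots,\bmu_k$ and a membership matrix $\U\in[0,1]^{n\times k}$ whose rows sum to one and whose columns are nonzero. Its fuzzy $k$-means cost is $\sum_{i,j}\U_{ij}^\alpha\norm{\bx_i-\bmu_j}^2$, but the target clustering need not minimize this cost. Put
\[
u_j\triangleq\frac1n\sum_{i=1}^n\U_{ij},\qquad
\W_j\triangleq\sum_{i=1}^n\U_{ij}^\alpha,\qquad
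\beta\triangleq k\min_{j\in[k]}u_j .
\]
The $u_j$ sum to one, so $0<\beta\le1$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\W_j\ge n\,u_j^\alpha .
\end{equation}

\begin{definition}[Consistency]
The clustering $\mathcal P$ is \emph{consistent center-based} if, for every $j\in[k]$,
\begin{equation}\label{eq:center}
\bmu_j=\frac1{\W_j}\sum_{i=1}^n\U_{ij}^\alpha\bx_i ,
\end{equation}
and $\U_{ij}\ge\U_{i'j}$ whenever $\norm{\bx_i-\bmu_j}\le\norm{\bx_{i'}-\bmu_j}$.
\end{definition}

Let $\pi_{\bv}$ list the items by increasing distance from $\bv$. As in~\cite{HMP}, $\gamma>0$ is a radius within which the lists of the centers do not change:
\begin{equation}\label{eq:gamma}
\pi_{\bv}=\pi_{\bmu_j}\qquad\text{whenever }\norm{\bv-\bmu_j}\le\gamma .
\end{equation}
Necessarily $\gamma\le2\R$. Otherwise every data point could serve as $\bv$, and each of them lists itself first.

\subsection{Oracle and Learning Problem}
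The learner sees $\X$. A \emph{membership query} $(i,j)$ returns $\U_{ij}$.

\begin{definition}[Solver]
An \emph{$(\epsilon,\eta,\Q)$-solver} makes at most $\Q$ membership queries and returns $(\hmu,\widehat\U)$ with $\norm{\hmu_j-\bmu_j}\le\epsilon$ and $|\widehat\U_{ij}-\U_{ij}|\le\eta$ for all $i$ and $j$.
\end{definition}

Throughout, $\mathcal P$ is consistent center-based, $0<\epsilon\le\gamma$, and $\delta,\eta,\eta_1,\eta_2\in(0,1)$. We call $\hmu_j$ \emph{accurate} if $\norm{\hmu_j-\bmu_j}\le\epsilon$. Sample sizes are measured in units of
\[
\K\triangleq\frac{256\,\R^2}{\epsilon^2}\log\frac{2k^2}{\delta}.
\]
Since $\epsilon\le2\R$, we have $\K=O\big((\R/\epsilon)^4\log(k/\delta)\big)$, which we use when comparing with~\cite{HMP}. The running times in~\cite{HMP} do not charge for evaluating the $kn$ distances from items to estimated centers. We count time in the same way. Charging for them adds $O(knd)$ in both papers.

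\section{Algorithms and Theoretical Guarantees}\label{sec:results}

All the algorithms are built from two subroutines. The first takes a partition of $[n]$ into bins and a nonempty set $J$ of clusters. It estimates the center of the cluster in $J$ that looks heaviest. The second recovers a column of $\U$ from an estimated center.

\begin{algorithm}[ht]
\caption{\textsc{Center}$(\{\X_s\},J,r)$}
\begin{algorithmic}[1]
\STATE From each nonempty bin $\X_s$, independently draw a multiset $\Y_s$ of $r$ uniform items, with replacement. Query $\U_{ij}$ for every drawn $i$ and every $j\in J$.
\STATE For $j\in J$, compute the following, with $\hmu_j=\boldsymbol 0$ if $\widehat\W_j=0$:
\[
\widehat\W_j=\sum_s\frac{|\X_s|}{r}\sum_{i\in\Y_s}\U_{ij}^\alpha,\qquad
\hmu_j=\frac1{\widehat\W_j}\sum_s\frac{|\X_s|}{r}\sum_{i\in\Y_s}\U_{ij}^\alpha\bx_i .
\]
\STATE Return an index $t\in J$ maximizing $\widehat\W_t$, together with $\hmu_t$.
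\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Membership}$(\hmu_j,\eta)$}
\begin{algorithmic}[1]
\STATE Sort the items into the list $\pi_{\hmu_j}$.
\STATE For $s=1,\dots,\lfloor1/\eta\rfloor$, binary search for the last position $p_s$ whose item has $\U_{ij}\ge s\eta$, with $p_s=0$ if there is none.
\STATE For the item $i$ in position $p$, return $\widetilde\U_{ij}=\eta\cdot|\{s:p_s\ge p\}|$.
\end{algorithmic}
\end{algorithm}

Once all centers are estimated, an algorithm \emph{finishes at precision $\eta$} by running \textsc{Membership}$(\hmu_j,\eta)$ for every $j$ and returning
\begin{equation}\label{eq:finish}
\widehat\U_{ij}=\widetilde\U_{ij}+\frac1k\Big(1-\sum_{j'=1}^k\widetilde\U_{ij'}\Big).
\end{equation}

\subsection{Two-Phase Algorithm}
This algorithm runs \textsc{Center}$(\{[n]\},\{j\},m)$ for each $j\in[k]$, reusing one sample, and finishes at precision $\eta$.

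\begin{theorem}\label{thm:1}
Let $m\ge\K(k/\beta)^\alpha$. With probability at least $1-\delta$, the two-phase algorithm is an $(\epsilon,\eta,\Q)$-solver with $\Q=O(km+k\log n/\eta)$, and takes time $O(dkm+\Q+kn\log n)$. For the least admissible $m$,
\[
\Q=O\Big(\frac{\R^2k^{\alpha+1}}{\epsilon^2\beta^\alpha}\log\frac k\delta+\frac{k\log n}{\eta}\Big).
\]
\end{theorem}

This contains~\cite[Theorem 1]{HMP}, which asks for $m\ge c\,(\R/\epsilon)^4(k/\beta)^{4\alpha}\log(k/\delta)$.

\subsection{Sequential Algorithm}
Algorithm~\ref{alg:seq} finds one center per round. It bins the items by their total rounded membership in the clusters already found.\footnote{The pseudocode in~\cite{HMP} draws $\min(r,|\X_s|)$ items from a bin, while its estimator and analysis use $r$ draws. We follow the analysis. For the same reason we allow $p_s=0$ and apply \eqref{eq:finish} once, at the end.}

\begin{algorithm}[ht]
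\caption{The sequential algorithm of~\cite{HMP}}\label{alg:seq}
\begin{algorithmic}[1]
\STATE Round $0$: $(t_1,\hmu_{t_1})\leftarrow$ \textsc{Center}$(\{[n]\},[k],m)$.
\FOR{rounds $\ell=1,\dots,k-1$}
\STATE Obtain $\widetilde\U_{it_\ell}$, $i\in[n]$, from \textsc{Membership}$(\hmu_{t_\ell},\eta_1)$.
\STATE Let $J=[k]\setminus\{t_1,\dots,t_\ell\}$ and $\X_s=\{i:\sum_{j\notin J}\widetilde\U_{ij}=s\eta_1\}$ for $s=0,1,\dots$
\STATE $(t_{\ell+1},\hmu_{t_{\ell+1}})\leftarrow$ \textsc{Center}$(\{\X_s\},J,r)$.
\ENDFOR
\STATE Finish at precision $\eta_2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:2}
Let $\eta_2\le\eta_1$, $m\ge\K k^\alpha$ and $r\ge\K(k/\beta)^\alpha(\beta+k\eta_1)$. With probability at least $1-\delta$, Algorithm~\ref{alg:seq} is an $(\epsilon,\eta_2,\Q)$-solver with $\Q=O(km+k^2r/\eta_1+k\log n/\eta_2)$, and takes time $O(dkm+dk^2r/\eta_1+\Q+kn\log n)$. For the least admissible $m$ and $r$,
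\[
\Q=O\Big(\frac{\R^2k^{\alpha+2}(\beta+k\eta_1)}{\eta_1\epsilon^2\beta^\alpha}\log\frac k\delta+\frac{k\log n}{\eta_2}\Big).
\]
\end{theorem}

For comparison, \cite[Theorem 2]{HMP} assumes $\eta_2\le\eta_1\le\frac1k(1-\frac\beta k)$ and
\begin{equation}\label{eq:oldr}
m\ge\frac{c\,\R^4k^{4\alpha}}{\epsilon^4}\log\frac{2k}\delta,\qquad
r\ge\frac{c\,\R^4k^{4\alpha}}{\epsilon^4\beta^{4\alpha-4}}\log\frac{4k}{\eta_1\delta},
\end{equation}
and asserts that the algorithm succeeds with
\begin{equation}\label{eq:oldQ}
\Q=O\Big(\frac{\R^4k^{4\alpha+1}}{\eta_1\epsilon^4\beta^{4\alpha-4}}\log\frac{4k}{\eta_1\delta}+\frac{k\log n}{\eta_2}\Big).
\end{equation}
Its time bound multiplies the first term by $d$ and adds $kn\log n$.

Suppose that $\eta_1\le\beta^{4-3\alpha}$, which is automatic for $\alpha\ge4/3$. Since also $\beta\le\beta^{4-3\alpha}$, our threshold for $r$ is at most $2\K k^{\alpha+1}\beta^{4-4\alpha}$. As $\alpha+3\le4\alpha+1$, Theorem~\ref{thm:2} then gives the whole original statement. In this range even the two-phase algorithm meets \eqref{eq:oldQ}, by Theorem~\ref{thm:1}. Outside this range the original statement can fail.

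\begin{proposition}\label{prop:false}
For every $\alpha\ge1$ and infinitely many $n$, there is a consistent center-based instance with $k=2$, $d=1$, $\R=13$, $\gamma\ge1/2$ and $\beta\ge\frac14(3n)^{-1/\alpha}$ that has the following property. For $\eta_1=1/4$ and any $m$ and $r$, Algorithm~\ref{alg:seq} misses a center by more than $5$ with probability at least $1-r/n$.
\end{proposition}

Take $\epsilon=\delta=1/2$ and $\eta_1=\eta_2=1/4$, as the hypotheses of~\cite{HMP} permit. If $\alpha<4/3$, then $\beta^{4-4\alpha}=O(n^{4-4/\alpha})=o(n)$. So both the threshold for $r$ in \eqref{eq:oldr} and the budget \eqref{eq:oldQ} are $o(n)$, and the algorithm fails with probability tending to one. Thus $\alpha\ge4/3$ is exactly the range in which~\cite[Theorem 2]{HMP} holds as stated.

\subsection{The Special Case of Two Clusters}
For $k=2$ the dependence on $\beta$ disappears. Run round $0$ of Algorithm~\ref{alg:seq}, and let $t_2$ be the remaining cluster. Reverse the list $\pi_{\hmu_{t_1}}$ and cut it into consecutive bins $\X_s$ of sizes $1,2,4,\dots$, the last possibly incomplete. Run \textsc{Center}$(\{\X_s\},\{t_2\},r)$ and finish at precision $\eta$.

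\begin{theorem}\label{thm:3}
Let $k=2$, $m\ge2^\alpha\K$ and $r\ge\K$. With probability at least $1-\delta$, this algorithm is an $(\epsilon,\eta,\Q)$-solver with $\Q=O(m+r\log n+\log n/\eta)$, and takes time $O(dm+dr\log n+\Q+n\log n)$. For the least admissible $m$ and $r$,
\[
\Q=O\Big(\frac{\R^2(2^\alpha+\log n)}{\epsilon^2}\log\frac2\delta+\frac{\log n}\eta\Big).
\]
\end{theorem}

This improves the bounds of~\cite[Theorem 3]{HMP}, where $\alpha$ is absorbed in the constants. That theorem uses more elaborate bins, which we also cover in Section~\ref{sec:proof3}.

\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary Lemmata}

\begin{lemma}[Chernoff bound for vectors]\label{lem:chernoff}
Let $\bZ_1,\dots,\bZ_N$ be independent random vectors in a Euclidean space, with $\norm{\bZ_p}\le b$ and $\sum_p\E\norm{\bZ_p}\le\W$. For $0<\theta\le1/4$,
\[
\Pr\Big[\,\Big\|\sum_p(\bZ_p-\E\bZ_p)\Big\|\ge2\theta\W\Big]\le2e^{-\theta^2\W/b}.
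\]
\end{lemma}

\begin{proof}
The function $F(\bv)=\cosh\norm{\bv}$ is smooth, being a power series in $\norm{\bv}^2$. Its Hessian has eigenvalues $\cosh\norm{\bv}$ and $\sinh\norm{\bv}/\norm{\bv}$, both at most $F(\bv)$. If $\norm{\bh}\le1/2$, then $F\le e^{1/2}F(\bv)\le2F(\bv)$ on the segment from $\bv$ to $\bv+\bh$, so Taylor's theorem gives
\[
F(\bv+\bh)\le(1+\norm{\bh}^2)F(\bv)+\langle\nabla F(\bv),\bh\rangle .
\]
The vectors $\bh_p=\frac\theta b(\bZ_p-\E\bZ_p)$ are independent and centered, with $\norm{\bh_p}\le1/2$ and $\E\norm{\bh_p}^2\le\frac{\theta^2}{b^2}\E\norm{\bZ_p}^2\le\frac{\theta^2}b\E\norm{\bZ_p}$. Add them one at a time. The gradient term has mean zero at each step, so
\[
\E F\Big(\sum_p\bh_p\Big)\le\prod_p\big(1+\E\norm{\bh_p}^2\big)\le e^{\theta^2\W/b}.
\]
On the event in the statement, $F(\sum_p\bh_p)\ge\frac12e^{2\theta^2\W/b}$. Apply Markov's inequality.
\end{proof}

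\begin{lemma}[Sampling a center]\label{lem:center}
Given a partition $\{\X_s\}$ of $[n]$ and a nonempty $J\subseteq[k]$, let
\[
\W\triangleq\max_{j\in J}\W_j,\qquad
\B\triangleq\max_s\ \max_{i\in\X_s,\,j\in J}|\X_s|\,\U_{ij}^\alpha .
\]
If $r\ge\K\B/\W$, then \textsc{Center}$(\{\X_s\},J,r)$ returns an accurate center with probability at least $1-\delta/k$.
\end{lemma}

\begin{proof}
Fix $j\in J$. To each draw $i$ from a bin $\X_s$ attach the vector
\[
\bZ=\frac{|\X_s|}r\,\U_{ij}^\alpha\,\Big(\frac12,\ \frac{\bx_i-\bmu_j}{4\R}\Big)\in\mathbb{R}\times\mathbb{R}^d .
\]
The pair in parentheses has norm at most one. Hence $\norm{\bZ}\le\B/r$, and the sum of $\E\norm{\bZ}$ over all draws is at most $\W_j\le\W$. The sum of the vectors is $\big(\widehat\W_j/2,\ \widehat\W_j(\hmu_j-\bmu_j)/(4\R)\big)$, and by \eqref{eq:center} its mean is $(\W_j/2,\boldsymbol 0)$.

Apply Lemma~\ref{lem:chernoff} with $\theta=\epsilon/(16\R)\le1/8$. Except with probability $2e^{-\theta^2\K}=\delta/k^2$, both components are within $2\theta\W$ of their means, so
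\[
|\widehat\W_j-\W_j|\le\W/2\qquad\text{and}\qquad\widehat\W_j\norm{\hmu_j-\bmu_j}\le\epsilon\W/2 .
\]
With probability at least $1-\delta/k$ this holds for all $j\in J$. The first inequality then gives $\widehat\W_t=\max_{j\in J}\widehat\W_j\ge\W/2$, and the second gives $\norm{\hmu_t-\bmu_t}\le\epsilon$.
\end{proof}

\begin{lemma}[From centers to memberships]\label{lem:member}
If $\hmu_j$ is accurate, then \textsc{Membership}$(\hmu_j,\eta)$ returns $\widetilde\U_{ij}=\eta\lfloor\U_{ij}/\eta\rfloor$, using $O(\log n/\eta)$ queries and $O(n\log n+\log n/\eta)$ time. If all centers are accurate, then the rows of \eqref{eq:finish} are probability vectors and $|\widehat\U_{ij}-\U_{ij}|\le\eta$.
\end{lemma}

\begin{proof}
By \eqref{eq:gamma} and consistency, $\U_{ij}$ is nonincreasing along $\pi_{\hmu_j}$. So each of the $\lfloor1/\eta\rfloor$ binary searches is correct, which gives the first claim. In a given row the rounding errors $\U_{ij}-\widetilde\U_{ij}$ lie in $[0,\eta]$. Formula \eqref{eq:finish} restores the row sum by adding their average, which also lies in $[0,\eta]$.
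\end{proof}

A call to \textsc{Center} makes $r|J|$ queries per bin and spends $O(d)$ time per query. Together with Lemma~\ref{lem:member}, this accounts for all the stated costs once the number of bins is known. It remains to count the bins and bound $\B/\W$ in each call.

\subsection{Proof of Theorem~\ref{thm:1}}
There is one bin, so $\B\le n$. By \eqref{eq:jensen}, $\W\ge n(\beta/k)^\alpha$. Apply Lemma~\ref{lem:center} to each of the $k$ calls and take a union bound.\qed

\subsection{Proof of Theorem~\ref{thm:2}}
In round $0$ we have $\B\le n$. Some $u_j$ is at least $1/k$, so $\W\ge nk^{-\alpha}$ by \eqref{eq:jensen}. Thus $m\ge\K\B/\W$.

For round $\ell\ge1$, condition on any outcome of the earlier rounds in which their centers are accurate. The quantity $g_i=1-\sum_{j\notin J}\widetilde\U_{ij}$ is constant on each bin. By Lemma~\ref{lem:member},
\[
\sum_{j\in J}\U_{ij}\le g_i\le\sum_{j\in J}\U_{ij}+\ell\eta_1 .
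\]
In particular $g_i\ge0$, so there are at most $1+1/\eta_1$ nonempty bins. Let $u=\max_{j\in J}u_j\ge\beta/k$. Since $\U_{ij}^\alpha\le g_i$ for $j\in J$,
\begin{equation}\label{eq:mass}
\B\le\max_s\sum_{i\in\X_s}g_i\le\sum_{i=1}^ng_i\le n\Big(\sum_{j\in J}u_j+\ell\eta_1\Big)\le nk(u+\eta_1).
\end{equation}
By \eqref{eq:jensen}, $\W\ge nu^\alpha$. Therefore
\[
\B/\W\le k\,(u^{1-\alpha}+\eta_1u^{-\alpha})\le(k/\beta)^\alpha(\beta+k\eta_1)\le r/\K .
\]
By Lemma~\ref{lem:center}, each of the $k$ rounds has probability at most $\delta/k$ of being the first to return an inaccurate center.\qed

\subsection{Proof of Theorem~\ref{thm:3}}\label{sec:proof3}
As above, $\hmu_{t_1}$ is accurate except with probability $\delta/2$. If it is, then $\U_{it_2}=1-\U_{it_1}$ is nonincreasing along the reversed list. Let item $i$ have position $p$ in that list. Its bin $\X_s$ has at most $p$ items, and each of the first $p$ items contributes at least $\U_{it_2}^\alpha$ to $\W_{t_2}$. Hence
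\[
|\X_s|\,\U_{it_2}^\alpha\le p\,\U_{it_2}^\alpha\le\W_{t_2},
\]
that is, $\B\le\W$. By Lemma~\ref{lem:center}, $\hmu_{t_2}$ is accurate except with probability $\delta/2$. There are at most $1+\log_2n$ bins.\qed

\paragraph{The original bins.} The two-cluster algorithm of~\cite{HMP} forms its bins by repeatedly halving a threshold on $\U_{it_2}$. Items that it queries individually can be viewed as singleton bins. In one leftover bin, all memberships are at most $\frac1n\max_i\U_{it_2}$. In every other bin they agree up to a factor of two. So $\B\le2^\alpha\W$, and Lemma~\ref{lem:center} applies to those bins too, with $r\ge2^\alpha\K$.

\section{Conclusion and Outlook}\label{sec:conc}
The guarantees for fuzzy clustering with membership queries follow from one sampling lemma and three bounds on the ratio $\B/\W$. We leave two questions open.
\begin{itemize}
\item Proposition~\ref{prop:false} concerns the sequential algorithm, as does the statement it refutes. For which $\alpha<4/3$, if any, can a different algorithm meet \eqref{eq:oldQ} for all $k$?
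\item For $k\ge3$, our best query bound comes from uniform sampling. How much can adaptive sampling improve on its factor $\beta^{-\alpha}$?
\end{itemize}

\appendix
\section{Proof of Proposition~\ref{prop:false}}\label{app:false}

Let $n=4N+1$ with $N\ge8$. Choose $3N$ distinct points in $[-0.1,0.1]$ with mean $0$, and $N$ distinct points in $[3.9,4.1]$ with mean $4$. These $4N$ points have mean $1$. Add the point $\bx_n=13$, and set
\[
\U_{n2}=\tfrac18,\qquad
\U_{i2}=\tau\triangleq\tfrac18(12N)^{-1/\alpha}\quad(i<n),\qquad
\U_{i1}=1-\U_{i2}\quad(i\le n).
\]
Every entry of $\U$ is at least $\tau$, so $\beta\ge2\tau\ge\frac14(3n)^{-1/\alpha}$.

Define the centers by \eqref{eq:center}. In cluster $2$ the last point has weight $8^{-\alpha}$, and the others together have weight $8^{-\alpha}/3$. Thus $\bmu_2=(3\cdot13+1)/4=10$. In cluster $1$ the last point is the lightest and the others have equal weight, so $1\le\bmu_1\le1+12/n<1.4$. The last point is therefore the nearest to $\bmu_2$ and the farthest from $\bmu_1$, and the clustering is consistent.

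On the line, $\pi_{\bv}$ changes only when $\bv$ reaches the midpoint of two items. Every midpoint is within $0.1$ of one of $0$, $2$, $4$, $6.5$ and $8.5$, and so is more than $1/2$ away from both centers. Hence \eqref{eq:gamma} holds with $\gamma=1/2$.

Now run Algorithm~\ref{alg:seq} with $\eta_1=1/4$. Since $7/8\le\U_{i1}<1$ for all $i$, round $0$ selects $t_1=1$. For the same reason \textsc{Membership} returns $\widetilde\U_{i1}=3/4$ for all $i$, whatever list it uses. Round $1$ thus has a single bin, and its $r$ draws avoid item $n$ with probability at least $1-r/n$. In that case $\hmu_2\le4.1$, whereas $\bmu_2=10$.\qed

\paragraph{The affected step.} The inductive step in~\cite[Section 4.2.3]{HMP} infers from $\eta_1\le\frac1k(1-\frac\beta k)$ that, in our notation, $\ell\eta_1\le\sum_{j\in J}u_j$. This does not follow, because $1-\beta/k$ bounds that sum from above. On instances where the inequality does hold in every round, \eqref{eq:mass} gives $\B\le2nku$. Our proof then works with $r\ge2\K k^\alpha\beta^{1-\alpha}$, and so recovers the original guarantee for every $\alpha\ge1$ on those instances as well.

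\end{document}
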